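\documentclass{article}

\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage{thmtools, thm-restate}
\usepackage{natbib}
\usepackage{mdframed}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{parskip}

\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\1{\mathbf{1}}
\def\states{\mathcal{S}}
\def\actions{\mathcal{A}}
\DeclareMathOperator{\Var}{Var}

\declaretheorem[name=Theorem]{theorem}
\declaretheorem[name=Proposition]{proposition}
\declaretheorem[name=Corollary]{corollary}
\declaretheorem[name=Lemma]{lemma}
\declaretheorem[name=Definition]{definition}

\begin{document}

\title{Cutting Rollouts into Partial Trajectories: \\ The Price of Disentangling Goals from Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a human chooses between partial trajectories, the choice reflects both what they want and what they expect to happen next. The bootstrapped return model of Marklund and Van Roy represents the former by a reward function and the latter by a value function, and their Alignment Theorem shows that complete preference data separate the two. We determine how stable this separation can be. We define its \emph{price} as the largest factor by which squared error in the learned returns can exceed squared error in the fitted log-odds. For a very noisy human, this is also the factor by which allowing for beliefs inflates the number of choices required.

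With trajectories of one fixed length, as is customary, the price is unbounded, even on a grid. Neither matching terminal states nor querying adaptively removes the difficulty. For random lengths, we give an exact formula for the worst-case price over all environments. Among lengths with mean $m$, the geometric distribution is the unique minimizer, and its price is $2+1/(m-1)$.

Our main lower bound shows that this constant cannot be improved by any rule for cutting rollouts into pieces of bounded length, even one that knows the environment and inspects the rollout. In this sense, disentangling goals from beliefs costs a factor of two.
\end{abstract}

\section{Introduction}

An agent that learns a reward function from human choices needs a model of how those choices are made. The standard model scores a partial trajectory by its \emph{partial return}, the sum of its rewards \citep{christiano2017}. But humans also care about where a trajectory leaves off, and their judgments depend on their beliefs \citep{knox2024,dandekar2025}. \citet{marklund2024} therefore score a trajectory by its \emph{bootstrapped return}, which adds a value $V(s_T)$ for the terminal state. They prove that preferences between partial trajectories then identify the human's goals, however mistaken the human's beliefs. They also observe that fitting $V$ does no harm if the human turns out to use partial return.

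Both statements concern unlimited data. In practice, choices are fitted only approximately, and an error in the reward function may hide behind an opposite error in the value function. This matters because even slight conflation of reward and value can cause severe misalignment \citep{marklund2025}. We ask how much error can hide in this way.

Consider a robot on a wide grid. One human likes the robot to be on the right, but believes that trouble awaits it there. Another likes it to be on the left, and has the opposite fear. Suppose that both are shown trajectories of three steps. The robot barely moves in three steps, so the partial return is close to $3r(s_T)$. If each human has $V=-3r$, both are nearly indifferent between all trajectories. Their goals are opposite, but their choices are almost impossible to tell apart.

Now let the length vary. Reward accumulates with length and terminal value does not, so the two can no longer cancel. This repairs the example. It leaves open whether one sampling scheme can repair all examples, and which scheme is best. Table~\ref{tab:results} gives the answers.

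\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
\textbf{how lengths are chosen} & \textbf{worst-case price} & \textbf{result} \\
\hline
one fixed length & $\infty$ & Theorem \ref{th:grid} \\
\hline
at random, with mean $m$ and variance $v$ & at least $1+m^2/v$ & Theorem \ref{th:formula} \\
\hline
geometrically, with mean $m$ & exactly $2+\frac{1}{m-1}$ & Theorem \ref{th:geometric} \\
\hline
by any bounded cutting rule, with mean $m$ & at least $2+\frac{1}{m-1}$ & Theorem \ref{th:cutting} \\
\hline
\end{tabular}
\caption{The price of disentangling goals from beliefs, in the worst case over environments.}
\label{tab:results}
\end{table}

Section 2 defines the price and relates it to sample size. Section 3 treats fixed lengths, and Section 4 treats random lengths. Section 5 establishes lower bounds for more elaborate ways of collecting data. The closing section discusses related work and limitations. Proofs are in the appendix.

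\section{The Price of Disentangling}

\subsection{Trajectories and Choices}

Fix finite sets $\states$ and $\actions$ of states and actions. For a reward function $r:\states\times\actions\to\mathbb{R}$ and a value function $V:\states\to\mathbb{R}$, we write the partial and bootstrapped returns of a trajectory $h=(s_0,a_0,\ldots,s_T)$ of length $T$ as
$$R_r(h)=\sum_{t=0}^{T-1}r(s_t,a_t) \qquad\text{and}\qquad F_{r,V}(h)=R_r(h)+V(s_T).$$
A human described by $(r,V)$ chooses $h$ over $h'$ with probability $\sigma(F_{r,V}(h)-F_{r,V}(h'))$, independently across queries, where $\sigma$ is the logistic function. We call the argument of $\sigma$ the \emph{log-odds}.

As in the learning algorithm of \citet{marklund2024}, $V$ is unconstrained. The humans in our lower bound theorems are nevertheless consistent with their axioms, after adding fictitious states in the way they propose (Appendix~\ref{ap:beliefs}).

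Unless we say otherwise, a query consists of two independent draws $H$ and $H'$ from a distribution $\nu$ over partial trajectories. Lengths are always assumed to have finite variance. We denote the first and last states of $H$ by $S^-$ and $S^+$.

\subsection{From Error in Choices to Error in Goals}

Suppose the human is described by $(r,V)$ and the agent has fitted $(\hat r,\hat V)$. Consider the two errors
$$\varepsilon_{\rm choice}=\E\Big[\big(F_{\hat r-r,\hat V-V}(H)-F_{\hat r-r,\hat V-V}(H')\big)^2\Big], \qquad \varepsilon_{\rm goal}=\E\Big[\big(R_{\hat r-r}(H)-R_{\hat r-r}(H')\big)^2\Big].$$
The first is the mean squared error in log-odds. It is the kind of error that analyses of maximum likelihood control \citep{zhu2023}. The second measures the error that remains after the agent discards $\hat V$. Under the partial return model, the two coincide. Each is twice a variance, which motivates the following definition.

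\begin{mdframed}
\begin{definition}
{\bf (price)} The price $\kappa(\nu)$ is the smallest $\kappa\geq 1$ such that, for all $r$ and $V$,
$$\Var(R_r(H))\leq\kappa\,\Var(F_{r,V}(H)).$$
If there is no such number, then $\kappa(\nu)=\infty$.
\end{definition}
\end{mdframed}

Thus, $\kappa(\nu)$ is the best constant in the guarantee $\varepsilon_{\rm goal}\leq\kappa\,\varepsilon_{\rm choice}$. The guarantee holds for every function class, fitting procedure, and amount of data.

\subsection{Sample Size}

For a given $r$, the variance of $F_{r,V}(H)$ is minimized by $V_r(s)=-\E[R_r(H)\mid S^+=s]$. The minimum is
$$J(r)=\E\big[\Var(R_r(H)\mid S^+)\big].$$
The price is therefore the supremum of $\Var(R_r(H))/J(r)$. This ratio has a direct meaning in terms of data.

Suppose the agent must decide whether the human wants $r$ or its opposite. Specifically, the human is described by either $(\beta r,\beta V)$ or $(-\beta r,\beta V)$, for an unknown $V$ in a set $\mathcal{V}$. A small $\beta>0$ represents a noisy human. Fix $\delta\in(0,1/2)$. Let $N_\beta(\mathcal{V})$ be the smallest number of queries from which some decision rule recovers the sign with error probability at most $\delta$, for both signs and all $V\in\mathcal{V}$.

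\begin{mdframed}
\begin{restatable}{proposition}{samplesize}
\label{pr:sample}
{\bf (price as sample size)} If $J(r)>0$ and $\mathcal{V}$ is a bounded set containing $V_r$ and $-V_r$, then
$$\lim_{\beta\downarrow0}\frac{N_\beta(\mathcal{V})}{N_\beta(\{0\})}=\frac{\Var(R_r(H))}{J(r)}.$$
\end{restatable}
\end{mdframed}

One might hope to avoid the price by comparing trajectories with a common terminal state, so that $V$ cancels \citep{knox2024,marklund2024}. This does prevent large values from saturating the logistic function. However, suppose $H$ is drawn from $\nu$, and $H'$ is drawn afresh from $\nu$ conditioned on having the same terminal state. The mean squared log-odds is then $2J(r)$. That is exactly what independent pairs deliver under the least favorable $V$, so matching in this way incurs the same price.

\section{Trajectories of Fixed Length}

\citet{christiano2017} use clips of fixed length, and \citet{marklund2024} use fixed-length random walks on a $5\times5$ grid. We now formalize the example of the introduction, which shows what happens as the grid grows.

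Consider an $n\times n$ grid, with $n\geq2$, on which the robot either stays put or moves to an adjacent cell. Let $x(s)\in\{0,\ldots,n-1\}$ be the column of $s$. Fix $T\geq1$, and let
\begin{equation}
\label{eq:grid}
r(s)=\frac{x(s)-(n-1)/2}{nT},\qquad V(s)=-T\,r(s).
\end{equation}
Values and length-$T$ partial returns lie in $[-1/2,1/2]$, so saturation plays no role.

\begin{mdframed}
\begin{restatable}{theorem}{gridbound}
\label{th:grid}
{\bf (fixed length)} Consider the two humans $(r,V)$ and $(-r,-V)$ given by \eqref{eq:grid}.
\begin{enumerate}
\item Suppose an agent adaptively presents $N$ pairs of feasible length-$T$ trajectories and identifies each human with probability at least $3/4$. Then $N\geq n^2/(T+1)^2$.
\item If $\nu$ is supported on feasible length-$T$ trajectories and $S^+$ is uniform, then
$$\sqrt{\kappa(\nu)}\geq\frac{\sqrt{(n^2-1)/3}}{T+1}-1.$$
\end{enumerate}
\end{restatable}
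\end{mdframed}

For fixed $T$, learning a single bit about the human's goals thus takes a number of queries at least proportional to the number of states. If both humans used partial return, a constant number would suffice. A comparison between staying at the right wall and staying at the left wall would then have log-odds $\pm(1-1/n)$.

Matters are worse when the state records the last $T$ steps, as with a long stack of frames or a context window. Every length-$T$ partial return is then a function of the terminal state. Hence, $J(r)=0$ for all $r$, and every reward function fits the choices equally well.

\section{Trajectories of Random Length}

\subsection{The Price of a Length Distribution}

By a \emph{rollout} we mean a stationary sequence $(S_t,A_t)_{t\in\mathbb{Z}}$ generated by a policy in a finite Markov decision process. Episodic tasks can be included by running episodes back to back. Let $p$ be a distribution on the positive integers. We sample a trajectory by drawing a length $\tau\sim p$, independently of the rollout, and taking
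$$H=(S_{-\tau},A_{-\tau},\ldots,S_0).$$
By stationarity, this is the same as starting in steady state and running for $\tau$ steps.

Let $K(p)$ be the supremum of the resulting price over all environments and rollouts. Let $G(z)=\E[z^\tau]$ be the generating function of $p$, for complex $z$.

\begin{mdframed}
\begin{restatable}{theorem}{priceformula}
\label{th:formula}
{\bf (worst-case price)} With the conventions $0/0=0$ and $c/0=\infty$ for $c>0$,
$$K(p)=1+\sup_{|z|=1}\frac{|1-G(z)|^2}{1-|G(z)|^2}\;\geq\;1+\frac{\E[\tau]^2}{\Var(\tau)}.$$
\end{restatable}
\end{mdframed}

To interpret the formula, think of $z$ as a frequency at which rewards oscillate along the rollout. The terminal state may reveal the phase of the oscillation, but it cannot reveal when the trajectory began. The numerator measures the part of the return that a value function can imitate. The denominator measures the part that it cannot.

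Slightly perturbing a fixed length is of little help. A fair coin flip between lengths $T$ and $T+1$ has $K(p)\geq1+(2T+1)^2$. Even the uniform distribution on $\{1,\ldots,L\}$ has $K(p)>4$.

\subsection{Geometric Lengths}

The \emph{geometric distribution} with mean $m>1$ assigns probability $\frac1m(1-\frac1m)^{k-1}$ to each $k\geq1$. It results from cutting a rollout after each step independently with probability $1/m$.

\begin{mdframed}
\begin{restatable}{theorem}{geometricbest}
\label{th:geometric}
{\bf (geometric lengths are optimal)} If $p$ has mean $m>1$, then
$$K(p)\geq2+\frac1{m-1},$$
with equality if and only if $p$ is geometric.
\end{restatable}
\end{mdframed}

The constant does not depend on the number of states, the mixing time, or how much the state remembers. It also yields a quantitative counterpart to the Alignment Theorem.

\begin{mdframed}
\begin{restatable}{corollary}{approxalign}
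\label{co:alignment}
{\bf (approximate alignment)} With geometric lengths of mean $m>1$, for every rollout and every $T\geq1$,
$$\E\Bigg[\bigg(\sum_{t=0}^{T-1}(\hat r-r)(S_t,A_t)\bigg)^2\Bigg]\leq\left(2+\frac{T^2}{2m(m-1)}\right)\varepsilon_{\rm choice}.$$
\end{restatable}
\end{mdframed}

Take $m\geq2$ to be an integer. With $T=1$, the corollary bounds the mean squared error of the reward function itself by $\frac94\varepsilon_{\rm choice}$. With $T=m$, it shows that the low price does not come from making the data uninformative. For every $r$ and $V$, the mean squared log-odds is at least one sixth of that for a human who has reward function $r$, uses partial return, and sees trajectories of fixed length $m$.

Appendix~\ref{ap:variants} establishes three further facts about geometric lengths.
\begin{enumerate}
\item \emph{Lengths can be capped.} Conditioning on $\tau\leq L$ multiplies the bound on the price by a factor that tends to one as $L$ grows. For integer $m\geq2$ and $L=10m$, the factor is below $1.01$.
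\item \emph{Lengths can be equal within a pair.} The bound $\varepsilon_{\rm goal}\leq(2+\frac1{m-1})\varepsilon_{\rm choice}$ still holds if the two trajectories come from independent rollouts but share one geometric length.
\item \emph{With long memory, the worst case is typical.} Take any rollout and any $r$ with mean zero and positive variance along it. If the state is enlarged to record the last $k$ steps, then $\Var(R_r(H))/J(r)\to2+\frac1{m-1}$ as $k\to\infty$.
\end{enumerate}

\section{Limits of Other Sampling Schemes}

So far, lengths have been drawn without looking at the rollout. A designer could instead cut at subgoals, at bottlenecks, or wherever a model of the environment suggests. We now show that none of this improves the worst case.

The hard environment is the \emph{$n$-ring}. Its states are the integers modulo $n$, and its actions are \texttt{advance} and \texttt{stay}. Data come from a policy that always advances, and we call the resulting trajectories \emph{forward}. The rewards in our lower bounds depend only on the state. Since the agent can later stay wherever it likes, errors in these rewards matter for its behavior.

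\subsection{Arbitrary Cutting Rules}

When a rollout is cut into consecutive pieces, each piece begins where the previous one ended. Over a long rollout, the first and last states of a randomly selected piece therefore have the same distribution, whatever rule placed the cuts.

\begin{mdframed}
\begin{definition}
{\bf (balance)} A distribution $\nu$ over partial trajectories is \emph{balanced} if $S^-$ and $S^+$ have the same distribution.
\end{definition}
\end{mdframed}

Balance allows the length to depend on the states visited. It does not require the distribution of $S^+$ to be the steady state of the rollout. The following is our main lower bound.

\begin{mdframed}
\begin{restatable}{theorem}{cuttingbound}
\label{th:cutting}
{\bf (no cutting rule does better)} Let $m>1$ and $n>m(L+1)$. Let $\nu$ be a balanced distribution over forward trajectories of the $n$-ring, with lengths in $\{1,\ldots,L\}$ and mean length at most $m$. Then
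$$\kappa(\nu)\geq1+\frac{m}{m-1}\left(1-\frac{L+1}{n}\right).$$
\end{restatable}
\end{mdframed}

As $n$ grows, the bound tends to $2+1/(m-1)$. Capped geometric lengths are balanced, have mean at most $m$, and come arbitrarily close to guaranteeing this price in every environment. Hence, $2+1/(m-1)$ is exactly the infimum of the worst-case price over cutting rules with bounded length and mean at most $m$.

\subsection{Arbitrary Pairs}

Finally, a designer could construct the two trajectories jointly. The next result compares any such scheme against ordinary sampling from a human who uses partial return.

\begin{mdframed}
\begin{restatable}{proposition}{pairbound}
\label{pr:pairs}
{\bf (no pairing avoids the factor of two)} Let $H$ and $H'$ be independent draws from $\nu$.
\begin{enumerate}
\item Suppose $\nu$ is a balanced distribution over forward trajectories of the $n$-ring, with lengths in $\{1,\ldots,n-1\}$. For every random pair $(\tilde H,\tilde H')$ of forward trajectories, there exist $r$ and $V$ such that
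$$\E\big[(F_{r,V}(\tilde H)-F_{r,V}(\tilde H'))^2\big]\leq\tfrac12\,\E\big[(R_r(H)-R_r(H'))^2\big]$$
and the right-hand side is positive.
\item In any environment and for any $\nu$, the reverse inequality holds for all $r$ and $V$ if $\tilde H=H$ and $\tilde H'$ is the length-zero trajectory $(S^+)$.
\end{enumerate}
\end{restatable}
\end{mdframed}

The scheme in the second part asks the human to compare a trajectory with its own last state, so it never displays two alternative behaviors. Theorem~\ref{th:geometric} shows that ordinary comparisons achieve nearly the same factor once their lengths are geometric.

\section{Closing Remarks}

We have quantified the separation of goals from beliefs that the Alignment Theorem guarantees. With fixed lengths, the separation can be arbitrarily unstable. With geometric lengths, it loses a factor of about two at most, in every environment, and no cutting rule improves on that guarantee.

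Earlier work on reward learning from trajectory comparisons characterizes what unlimited data can identify \citep{skalse2023,knox2024,marklund2024}. In particular, \citet{knox2024} give examples in which segments of fixed length fail to identify an optimal policy under partial return. \citet{marklund2024} observe experimentally that large values slow learning, an effect that differs from ours in being removed by common terminal states. \citet{marklund2025} study the bias that results from omitting the value function, whereas we study the cost of including it. More recently, \citet{assmus2026} analyze how segment length trades variance against error in the evaluator's terminal value estimate, and \citet{liu2026} prove regret lower bounds that grow exponentially in segment length under binary feedback. We know of no earlier bound on the cost of fitting a terminal value function that is uniform over environments, nor of an earlier optimization of the length distribution for this purpose.

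Several ingredients are classical. The price is a variance inflation factor, and $J(r)$ results from partialling out a nuisance function, as in \citet{robinson1988}. The reciprocal of the ratio in Theorem~\ref{th:formula} is, up to normalization, the spectral density of a renewal process in the sense of \citet{bartlett1963}. That memoryless sampling leaves no frequency hidden is the idea behind alias-free sampling \citep{shapiro1960}. Geometric lengths also appear, for other reasons, in TD($\lambda$) \citep{sutton1988} and the stationary bootstrap \citep{politis1994}. Our rewards on the ring are potential differences along the rollout, in the manner of \citet{ng1999}.

The ring also marks a limit to further generalization. \citet{marklund2024} suggest adding a term for the starting state to the bootstrapped return. On the ring, every state reward with mean zero can be written as $\Phi(s+1)-\Phi(s)$. Its partial return along a forward trajectory is $\Phi(S^+)-\Phi(S^-)$, which starting and terminal terms cancel entirely. No way of sampling from rollouts gives that larger model a finite worst-case price.

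Our analysis has limitations. The upper bounds assume stationary rollouts and a value function that does not depend on the length of the trajectory shown. The interpretation of price as sample size is exact only in the limit of noisy choices, and large log-odds bring an additional cost through saturation. Finally, the lower bounds of Section 5 concern schemes that do not adapt to the human's answers.

\newpage
\appendix

\section{Proofs}

\subsection{Consistency with Beliefs}
\label{ap:beliefs}

The alignment axiom of \citet{marklund2024} holds if $r$ has average zero and $V$ is its relative value function, up to a constant, under some imagined Markov chain with a unique stationary distribution. Any $V$ and any state reward $r$ can be extended to meet this requirement.

Choose $c>1+\max_s|V(s)-r(s)|$. Add two fictitious states, one with $(r,V)=(1,c)$ and one with $(r,V)=(-1,-c)$. Let the human believe that each state $s$ leads to the first with probability $\frac12+\frac{V(s)-r(s)}{2c}\in(0,1)$, and otherwise to the second. This chain $P$ has a unique stationary distribution and satisfies $V=r+PV$. Hence, its average reward is zero and $V$ is its relative value function up to a constant.

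\subsection{Sample Size}

\samplesize*

\begin{proof}
Write $J=J(r)$ and $D=F_{r,V_r}(H)-F_{r,V_r}(H')$. Then $\E[D^2]=2J$, and $D$ has mean zero given the two terminal states. Let $Y=1$ if $H$ is chosen and $Y=-1$ otherwise. Consider the rule that reports the sign of $\sum_{i=1}^NY_iD_i$.

For the human $(\pm\beta r,\beta V)$, the log-odds is $\beta(\pm D+U)$, where $U$ is a function of the terminal states that is bounded uniformly over $V\in\mathcal{V}$. Since $\E[DU]=0$, dominated convergence gives
$$\E[YD]=\E\big[D\tanh(\beta(\pm D+U)/2)\big]=\pm\beta J+o(\beta),$$
uniformly over $\mathcal{V}$. Moreover, $|YD|=|D|$ has a fixed square-integrable distribution, so Lindeberg's condition holds. If $\beta\to0$ and $\beta^2N\to t>0$, then along any sequence of value functions in $\mathcal{V}$, the statistic $\sum_iY_iD_i/\sqrt{2JN}$ converges in distribution to a normal with mean $\pm\sqrt{tJ/2}$ and variance one. The error probability of the rule therefore converges, uniformly, to $\Pr(Z>\sqrt{tJ/2})$, where $Z$ is standard normal.

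No rule does better. Since $\sigma(y)/\sigma(-y)=e^y$, the log-likelihood ratio between $(\beta r,\beta V_r)$ and $(-\beta r,-\beta V_r)$ is exactly $\beta\sum_iY_iD_i$. By the Neyman--Pearson lemma, our rule minimizes the sum of the error probabilities for these two humans.

The optimal error probability is nonincreasing in $N$. It follows that $\beta^2N_\beta(\mathcal{V})\to2z_\delta^2/J$, where $\Pr(Z>z_\delta)=\delta$. The same argument with $D=R_r(H)-R_r(H')$ and $U=0$ gives $\beta^2N_\beta(\{0\})\to2z_\delta^2/\Var(R_r(H))$.
\end{proof}

\subsection{Fixed Length}

\gridbound*

\begin{proof}
Along a feasible trajectory, $|x(s_t)-x(s_T)|\leq T-t$. Hence,
\begin{equation}
\label{eq:small}
|F_{r,V}(h)|=\frac1{nT}\left|\sum_{t=0}^{T-1}(x(s_t)-x(s_T))\right|\leq\frac{T+1}{2n}.
\end{equation}
On any query, the two humans have log-odds $d$ and $-d$ with $|d|\leq(T+1)/n$. The Kullback--Leibler divergence between their answers is $d\tanh(d/2)\leq d^2/2$. By the chain rule, the divergence between the distributions of the whole interaction is at most $N(T+1)^2/(2n^2)$. Success with probability $3/4$ in both cases requires total variation distance at least $1/2$. By Pinsker's inequality, the divergence is then at least $1/2$. This proves Statement 1.

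For Statement 2, note that $V(S^+)=F_{r,V}(H)-R_r(H)$ has variance $(n^2-1)/(12n^2)$. If $\kappa(\nu)$ is finite, the triangle inequality for standard deviations and \eqref{eq:small} give
$$\sqrt{\frac{n^2-1}{12n^2}}\leq\big(1+\sqrt{\kappa(\nu)}\big)\frac{T+1}{2n}.$$
Rearranging completes the proof.
\end{proof}

\subsection{The Worst-Case Price}

Let $q_k(z)=z+\cdots+z^k$, and let $\tau'$ be an independent copy of $\tau$. For $|z|=1$, define
$$u(z)=\E\big[|q_\tau(z)|^2\big],\qquad w(z)=\tfrac12\E\big[|q_\tau(z)-q_{\tau'}(z)|^2\big].$$
Both functions are continuous because $\E[\tau^2]<\infty$. We have $u(1)=\E[\tau^2]$ and $w(1)=\Var(\tau)$. Since $(1-z)q_k(z)=z(1-z^k)$,
\begin{equation}
\label{eq:uw}
|1-z|^2w(z)=1-|G(z)|^2,\qquad|1-z|^2u(z)=1-|G(z)|^2+|1-G(z)|^2.
\end{equation}

\begin{lemma}
\label{le:spectral}
For each rollout and reward function $r$, there is a finite measure $\mu$ on the unit circle such that, for all $T$ and $V$,
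$$\E\Bigg[\bigg(\sum_{t=0}^{T-1}r(S_t,A_t)\bigg)^2\Bigg]=\int|q_T|^2\,d\mu,\qquad\E[R_r(H)^2]=\int u\,d\mu,$$
$$\Var(F_{r,V}(H))\geq\E\big[\Var(R_r(H)\mid\text{rollout})\big]=\int w\,d\mu.$$
\end{lemma}

\begin{proof}
The sequence $X_j=r(S_{-j},A_{-j})$ is stationary and bounded. By Herglotz's theorem, there is a finite measure $\mu$ with $\E[X_jX_k]=\int z^{j-k}\,d\mu(z)$. Thus $\E[(\sum_jc_jX_j)^2]=\int|\sum_jc_jz^j|^2\,d\mu$ for every finite real sequence $(c_j)$. This gives the first identity. Since $R_r(H)=\sum_{j=1}^\tau X_j$, conditioning on $\tau$ gives the second.

Given the rollout, $V(S_0)$ is constant, so the inequality follows from the law of total variance. Finally, the expected conditional variance equals $\frac12\E[(\sum_{j=1}^\tau X_j-\sum_{j=1}^{\tau'}X_j)^2]$. Conditioning on $(\tau,\tau')$ shows that this is $\int w\,d\mu$.
\end{proof}

\priceformula*

\begin{proof}
Let $K_*$ denote the claimed value of $K(p)$. By \eqref{eq:uw} and continuity at $z=1$, $K_*$ is the smallest constant for which $u\leq K_*w$ on the unit circle, and it is infinite if there is none. Evaluating at $z=1$ gives $K_*\geq\E[\tau^2]/\Var(\tau)$, which is the stated inequality.

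If $K_*$ is finite, Lemma~\ref{le:spectral} gives
$$\Var(R_r(H))\leq\int u\,d\mu\leq K_*\int w\,d\mu\leq K_*\Var(F_{r,V}(H)).$$
Hence, $K(p)\leq K_*$.

For the converse, suppose $K(p)$ is finite. Let $z\neq1$ be an $n$th root of unity. Consider the rollout on the $n$-ring that always advances, with $S_0$ uniform. Take the complex-valued functions $r(s)=z^{-s}$ and $V(s)=-z^{-s}\E[q_\tau(z)]$. Then
$$R_r(H)=z^{-S_0}q_\tau(z),\qquad F_{r,V}(H)=z^{-S_0}\big(q_\tau(z)-\E[q_\tau(z)]\big).$$
Both have mean zero, and their mean squared moduli are $u(z)$ and $w(z)$. Apply the definition of price to the real parts of $(r,V)$ and to the imaginary parts, and add the two inequalities. This gives $u(z)\leq K(p)w(z)$. Roots of unity are dense in the circle, so $K_*\leq K(p)$.
\end{proof}

\subsection{Geometric Lengths}

Let $\rho=1-1/m$, so that $2+1/(m-1)=1+1/\rho$. The geometric distribution has $G(z)=(1-\rho)z/(1-\rho z)$. On the unit circle, $|1-\rho z|^2=(1-\rho)^2+\rho|1-z|^2$. Substituting into \eqref{eq:uw} yields
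\begin{equation}
\label{eq:geometric}
\frac1{w(z)}=|1-z|^2+\frac1{m(m-1)},\qquad u(z)=\left(1+\frac1\rho\right)w(z).
\end{equation}

\geometricbest*

\begin{proof}
By \eqref{eq:geometric} and Theorem~\ref{th:formula}, the geometric distribution attains equality. It suffices to show that at most one distribution with mean $m$ has $K(p)\leq1+1/\rho$.

For such a distribution, $G$ maps the unit circle into $\{\zeta:\rho|1-\zeta|^2\leq1-|\zeta|^2\}$. This set is a closed disk, so by the maximum modulus principle it contains $G(z)$ for all $|z|<1$. For these $z$ we also have $|G(z)|\leq|z|<1$. The function
$$\Psi(z)=\frac{1+G(z)}{1-G(z)}-\rho$$
is therefore analytic on the open unit disk. Its real part is $(1-|G|^2)/|1-G|^2-\rho\geq0$, and $\Psi(0)=1/m$.

The Herglotz--Riesz theorem states that an analytic function on the unit disk with nonnegative real part and real $\Psi(0)$ has the form
$$\Psi(z)=\int\frac{\zeta+z}{\zeta-z}\,d\omega(\zeta),$$
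where $\omega$ is a positive measure on the unit circle with total mass $\Psi(0)$. By dominated convergence and $G'(1)=m$,
$$\omega(\{1\})=\lim_{y\uparrow1}\frac{1-y}{2}\Psi(y)=\frac1m.$$
All the mass of $\omega$ thus sits at $1$. This determines $\Psi$, and hence $G$ and $p$.
\end{proof}

\approxalign*

\begin{proof}
On the unit circle, $|1-z|\,|q_T(z)|\leq2$ and $|q_T(z)|\leq T$. By \eqref{eq:geometric},
\begin{equation}
\label{eq:compare}
|q_T(z)|^2\leq\left(4+\frac{T^2}{m(m-1)}\right)w(z).
\end{equation}
Apply Lemma~\ref{le:spectral} to $(\hat r-r,\hat V-V)$, and recall that $\varepsilon_{\rm choice}=2\Var(F_{\hat r-r,\hat V-V}(H))$.
\end{proof}

\subsection{Variants of Geometric Sampling}
\label{ap:variants}

\textbf{Capped lengths.} Let $\epsilon=\rho^L$. A geometric length can be written as $\tau=\tau_0+LB$, where $\tau_0$ has the capped distribution and $B$ is independent of it, with $\Pr(B=j)=(1-\epsilon)\epsilon^j$ for $j\geq0$. Let $G_0$, $u_0$, and $w_0$ correspond to $\tau_0$. Since $\Pr(\tau\leq L)=1-\epsilon$, we have $u_0\leq u/(1-\epsilon)$. Since $G(z)=G_0(z)\E[z^{LB}]$,
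$$1-|G(z)|^2\leq\big(1-|G_0(z)|^2\big)+\big(1-|\E[z^{LB}]|^2\big)=1-|G_0(z)|^2+\frac{\epsilon|1-z^L|^2}{|1-\epsilon z^L|^2}.$$
Dividing by $|1-z|^2$ and applying \eqref{eq:compare} gives $w\leq w_0+\eta w$, where
$$\eta=\frac{\epsilon}{(1-\epsilon)^2}\left(4+\frac{L^2}{m(m-1)}\right).$$
If $\eta<1$, the capped distribution therefore has worst-case price at most $(1+1/\rho)/((1-\epsilon)(1-\eta))$. Both $\epsilon$ and $\eta$ vanish as $L$ grows. For integer $m\geq2$ and $L=10m$, we have $\epsilon\leq e^{-10}$ and $\eta<0.0093$.

\textbf{Equal lengths within a pair.} If the lengths are equal, adding constants to $r$ or $V$ changes no difference of returns. We may thus assume that both have mean zero along the rollout. Given $\tau$, the two trajectories are independent and their returns have mean zero. The mean squared differences are then $2\Var(R_r(H))$ and $2\Var(F_{r,V}(H))$, as for independent lengths.

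\textbf{Long memory.} If $r$ has mean zero, Lemma~\ref{le:spectral} and \eqref{eq:geometric} give
$$\Var(R_r(H))=(1+1/\rho)\,\E\big[\Var(R_r(H)\mid\text{rollout})\big].$$
This is positive because $w>0$ and $\mu\neq0$. The conditional mean of $R_r(H)$ given the rollout depends only on steps before time zero. By martingale convergence, it is the $L^2$ limit of the conditional means given the last $k$ steps. Hence, $J(r)$ converges to $\E[\Var(R_r(H)\mid\text{rollout})]$.

\subsection{Lower Bounds on the Ring}

For a function $\Phi$ on the ring, let $r_\Phi(s)=\Phi(s+1)-\Phi(s)$. Along a forward trajectory,
\begin{equation}
\label{eq:potential}
R_{r_\Phi}(H)=\Phi(S^+)-\Phi(S^-).
\end{equation}
This has mean zero when $\nu$ is balanced.

\cuttingbound*

\begin{proof}
Assume that $\kappa=\kappa(\nu)$ is finite. We will construct a positive semidefinite operator with known trace. One of its eigenvalues must be large, and most of the others must be at least $1/(\kappa-1)$.

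\textbf{The operator.} A trajectory uses at most $m$ of the $n$ edges on average, so some edge is used with probability at most $m/n$. Rotate the labels so that this edge leads from $n-1$ to $0$, and let $C$ be the event that $H$ uses it. On $C$, we have $S^-\geq n-L$. Off $C$, we have $S^-<S^+$.

Let $k\leq n$ be the size of the common support of $S^-$ and $S^+$. Consider real functions on this support, with inner product $\langle f,g\rangle=\E[f(S^+)g(S^+)]$. Extend them by zero to the ring when needed. Define
$$(M\Phi)(s)=\E\big[\Phi(S^-)\1_{C^c}\mid S^+=s\big].$$
The value $(M\Phi)(s)$ depends only on the values of $\Phi$ below $s$, so $M$ is strictly triangular. Hence, $W=(I-M)^{-1}$ exists and has trace $k$. The self-adjoint operator $Q=W+W^*-I$ also has trace $k$. For any $f$, let $\Phi=Wf$, so that $f=\Phi-M\Phi$. Then
\begin{equation}
\label{eq:form}
\langle f,Qf\rangle=2\langle f,\Phi\rangle-\|f\|^2=\|\Phi\|^2-\|M\Phi\|^2.
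\end{equation}

\textbf{One large eigenvalue.} By balance, $\|\Phi\|^2=\E[\Phi(S^-)^2]$. By Jensen's inequality, $\|M\Phi\|^2\leq\E[\Phi(S^-)^2\1_{C^c}]$. Therefore,
$$\langle f,Qf\rangle\geq\E\big[\Phi(S^-)^2\1_C\big]\geq0.$$
Using balance again,
$$\E[\Phi(S^-)\1_C]=\E[\Phi(S^+)]-\E[(M\Phi)(S^+)]=\E[f(S^+)].$$
Take $f=1$. The Cauchy--Schwarz inequality gives $1\leq\Pr(C)\langle1,Q1\rangle$. The largest eigenvalue of $Q$ is thus at least $n/m$. Since $Q$ is positive semidefinite, it follows that $k\geq n/m>L+1$.

\textbf{Many moderate eigenvalues.} Suppose $\Phi=Wf$ vanishes on $\{n-L,\ldots,n-1\}$. The functions $f$ with this property form a subspace of dimension at least $k-L$. For them, $\Phi(S^-)\1_C=0$, so $(M\Phi)(S^+)=\E[\Phi(S^-)\mid S^+]$. By \eqref{eq:potential},
$$f(S^+)=\E[R_{r_\Phi}(H)\mid S^+].$$
Take $r=r_\Phi$ and $V=-f$. Then $F_{r,V}(H)=\E[\Phi(S^-)\mid S^+]-\Phi(S^-)$. By \eqref{eq:form} and the law of total variance,
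$$\Var(F_{r,V}(H))=\langle f,Qf\rangle,\qquad\Var(R_r(H))=\langle f,Qf\rangle+\|f\|^2.$$
The definition of price gives $\|f\|^2\leq(\kappa-1)\langle f,Qf\rangle$ on this subspace. In particular, $\kappa>1$. By the Courant--Fischer theorem, the $k-L$ largest eigenvalues of $Q$ are each at least $1/(\kappa-1)$.

\textbf{Comparison with the trace.} Adding the eigenvalues,
$$k\geq\frac nm+\frac{k-L-1}{\kappa-1}.$$
The last term is positive, so $k>n/m$. Since $n/m>L+1$ and $k\leq n$,
$$\kappa-1\geq\frac{k-L-1}{k-n/m}\geq\frac{n-L-1}{n-n/m}=\frac m{m-1}\left(1-\frac{L+1}n\right).$$
This is the claimed bound.
\end{proof}

\pairbound*

\begin{proof}
For each state $j$, let $\Phi_j$ be the indicator of $j$, and take $r=r_{\Phi_j}$ and $V=-\Phi_j$. Let $\ell_j$ and $b_j$ be the left- and right-hand sides of the inequality in Statement 1.

By \eqref{eq:potential}, the bootstrapped return of a forward trajectory is $-1$ if it starts at $j$, and zero otherwise. Hence, $\sum_j\ell_j\leq2$. By balance, $b_j=\E[(\Phi_j(S^+)-\Phi_j(S^-))^2]$. Since $S^-\neq S^+$, we have $\sum_jb_j=2$. Some $j$ therefore has $b_j>0$ and $\ell_j\leq b_j$. This proves Statement 1.

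In Statement 2, the values cancel. The left-hand side is $\E[R_r(H)^2]$, and the right-hand side is $\Var(R_r(H))$.
\end{proof}

\end{document}
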